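# Negating flow constraints in HyLTL: when splitting trajectories is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temporal logic HyLTL a flow constraint speaks about every instant of a trajectory, so its negation asks for one instant of failure. The known translation into hybrid automata uses a hidden action to split the trajectory at that instant. It is incorrect for constraints on derivatives, which are not observed at a splitting point. In this paper we determine the sets of constraints for which *some* translation by splitting exists, assuming that all constraints are semialgebraic and that automata have no auxiliary variables. For the original automata and the original, possibly discontinuous, trajectories, every constraint must be equivalent to one without derivatives. For analytic trajectories more is possible. If the automaton may also require time to pass in a location, the exact condition is that, on every semialgebraic manifold of states, the allowed tangent velocities form a closed set at almost every point. In this last setting, $2k$ splitting points per trajectory suffice for $k$ negated constraints, and are necessary in the worst case. Our conditions are decidable for rational coefficients, whereas over analytic trajectories it is undecidable whether a single given formula can be translated.

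## 1 Introduction

*Hybrid automata* [1, 10] describe systems in which discrete events alternate with continuous motion. A location restricts the values of the variables and of their derivatives while time passes, and a transition tests the values before and after an event. To verify a temporal property, one can build a second automaton for its negation and look for a behavior common to the two.

Translations of continuous-time logics usually cut the time axis into intervals on which the relevant predicates are constant. This is done for metric temporal logic in [2], and for the hybrid logic HRELTL in [7]. A recent translation of Signal Temporal Logic over finite signals produces hybrid automata with auxiliary clocks [15].

The logic HyLTL, introduced by Bresolin [5], takes the flow constraints of hybrid automata as its atoms. In [6] Bresolin observed that a location can enforce a constraint but not its failure, and proposed a translation $\pi$ that removes negated constraints. A hidden action $T$ cuts the trajectory twice at an instant where $f$ fails, and the complementary constraint $\bar f$ is imposed on the instantaneous piece between the cuts.

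This is correct when $f$ mentions no derivative. Consider, however, the constraint $\dot x\ge 0$. An instantaneous piece has no derivative, and so it respects $\dot x<0$ vacuously. Hence *every* trace can be split so as to satisfy $\pi(\neg(\dot x\ge0))$, and Lemma 1 of [6] fails in this case. We may then ask whether a better construction exists: **for which flow constraints can negation be handled by splitting?** To our knowledge, this question has not been considered before.

In this paper we answer it for semialgebraic constraints and automata without auxiliary variables. We consider three settings: the trajectories and automata of [6]; the same automata over analytic trajectories; and, over analytic trajectories, automata that can require time to pass. In each we give a necessary and sufficient condition, decidable for rational coefficients (Theorem 1). In the third setting, for instance, $\dot x\ge0$ can be negated and $\dot x>0$ cannot. The constraint $x^2+\dot x^2>0$ can be negated, although it may fail at a single instant, where a cut hides the derivative. We also find the optimal number of cuts in this setting (Theorem 2), and show that the decision procedures for analytic trajectories cannot be extended to individual formulas (Theorem 3).

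The idea of splitting, and the use of a discrete Büchi automaton as a skeleton, are taken from [6]. The geometric tools are classical.

## 2 Preliminaries

We fix variables $X=\{x_1,\dots,x_n\}$, and call the points of $\mathbb R^n$ *states*. A *trajectory* of duration $\ell\ge0$ is an almost everywhere differentiable function $\tau:[0,\ell]\to\mathbb R^n$. We consider only compact domains, since automata generate no others. As in [6], continuity is not required, and $\dot\tau(t)$ is defined only when $0<t<\ell$ and $\tau$ is differentiable at $t$. In that case $j\tau(t)=(\tau(t),\dot\tau(t))$ is the *jet* of $\tau$ at $t$.

A trajectory is *instantaneous* if $\ell=0$. It is *analytic* if it extends to an analytic function on a neighborhood of $[0,\ell]$. Solutions of analytic differential equations are of this kind, and so are instantaneous trajectories.

All constraints, in formulas and in automata, are *semialgebraic*, that is, Boolean combinations of polynomial inequalities. A *jump constraint* is such a condition on a pair of states. A *flow constraint* $f$ is such a condition on $(x,\dot x)$. We identify it with a subset of $\mathbb R^{2n}$, write $\bar f$ for its complement, and put
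$$\operatorname{Adm}(f)=\{x:\ (x,v)\in f\text{ for some }v\}.$$
A trajectory *respects* $f$ if $j\tau(t)\in f$ whenever the jet is defined, and $\tau(t)\in\operatorname{Adm}(f)$ at all other instants. Otherwise it *violates* $f$. This is how we formalize the convention of [6] that an undefined derivative respects the constraint. Two constraints are *equivalent* if the same trajectories respect them.

A *Nash manifold* is a nonempty semialgebraic analytic submanifold $M\subseteq\mathbb R^n$ of pure dimension. Its tangent space at $x$ is $T_xM$, and $TM=\{(x,v):x\in M,\ v\in T_xM\}$. We use the following standard facts [4, 8].

- **(F1)** Sets that are first-order definable over the real field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function.
- **(F2)** A nonempty semialgebraic set $S$ is a finite disjoint union of Nash manifolds. It lies in an algebraic set of the same dimension, and $\operatorname{cl}(S)\setminus S$ has smaller dimension.
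- **(F3)** A semialgebraic subset of $M$ of full dimension contains a nonempty open subset of $M$. A semialgebraic function on $M$ is analytic outside a closed semialgebraic subset of smaller dimension.
- **(F4)** If $S\subseteq M\times\mathbb R^n$ is semialgebraic, its fibers satisfy $\operatorname{cl}(S)_x=\operatorname{cl}(S_x)$ outside a subset of $M$ of smaller dimension. This follows from Hardt's triviality theorem [4, Theorem 9.3.2].

For real algebraic coefficients, quantifier elimination, dimension and the decomposition into Nash manifolds are effective [3].

## 3 HyLTL, hybrid automata and splitting

Let $A$ be a finite nonempty set of actions. A *hybrid trace* is a sequence $\alpha=\tau_1a_1\tau_2a_2\dots$ of trajectories and actions. The formulas of HyLTL over a finite set $FC$ of flow constraints are
$$\varphi::=f\in FC\mid a\in A\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi .$$
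At position $i$, the atom $f$ holds if $\tau_i$ respects $f$, and the atom $a$ holds if $i>1$ and $a_{i-1}=a$. The connectives are those of LTL. A trace satisfies $\varphi$ if $\varphi$ holds at position 1.

A *hybrid automaton with Büchi condition* (BHA) is a finite graph of locations, some of them initial and some final. Each location carries finitely many flow constraints, and each edge carries an action and a jump constraint. A trace is *accepted* if there is a path $q_1q_2\dots$ from an initial location, visiting final locations infinitely often, such that for every $i$:

1. $\tau_i$ respects each flow constraint of $q_i$;
2. the $i$-th edge carries $a_i$, and the last state of $\tau_i$ and the first state of $\tau_{i+1}$ satisfy its jump constraint.

We also consider BHA in which some locations are declared *lasting*: a trajectory read in such a location must have positive duration.

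**Definition 1.** A *splitting* of $\alpha$ is obtained by cutting each trajectory at finitely many instants, possibly repeated, and inserting a new action $T$ between consecutive pieces. The pieces are the restrictions of the trajectory to the resulting closed intervals, shifted to start at time 0.

A BHA over the variables $X$ and the actions $A\cup\{T\}$ *captures* $\varphi$ over a class of trajectories if, for every trace $\alpha$ with trajectories in that class, $\alpha$ satisfies $\varphi$ exactly when some splitting of $\alpha$ is accepted.

The traces built in the proof of [6, Lemma 1] are splittings. Since $T$ does not change the state, the jump constraint of a $T$-edge is just a condition on one state, which we call its *guard*.

For a Nash manifold $M$ and $x\in M$, let
$$f[M,x]=\{v\in T_xM:\ (x,v)\in f\}$$
be the set of velocities that $f$ allows along $M$.

**Definition 2.** A flow constraint $f$ is

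- *tangentially closed* if every Nash manifold $M$ has a point $x$ such that $f[M,x]$ is closed;
- *tangentially free* if every Nash manifold $M\subseteq\operatorname{Adm}(f)$ has a point $x$ such that $f[M,x]=T_xM$.

By (F3), it is equivalent to ask that the property hold on all of $M$ outside a subset of smaller dimension. The following theorem is our main result.

**Theorem 1.** *Let $FC$ be a finite set of semialgebraic flow constraints, and consider one of these settings.*

| Setting | Trajectories | Automata | Condition on $f$ |
|---|---|---|---|
| I | all | BHA | equivalent to a constraint without derivatives |
| II | analytic | BHA | tangentially free |
| III | analytic | BHA with lasting locations | tangentially closed |

*The following statements are equivalent:*

- *(a) every HyLTL formula over $FC$ is captured by some automaton;*
- *(b) for every $f\in FC$, the formula $\neg f$ is captured by some automaton;*
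- *(c) every $f\in FC$ satisfies the condition in the table.*

*For rational coefficients, (c) is decidable, and when it holds the automata in (a) can be computed.*

Clearly (a) implies (b). Section 4 proves that (b) implies (c), and Section 5 proves the rest.

## 4 Constraints that cannot be negated

Our arguments change the first trajectory of a trace and keep the *tail* $\omega=a_1\tau_2a_2\dots$ fixed. Given an automaton $\mathcal H$ and a tail with first state $x'$, the *state tests* are the following finitely many semialgebraic sets:

- $\operatorname{Adm}(c)$, for each flow constraint $c$ of $\mathcal H$;
- $\{x:(x,x)\in r\}$ and $\{x:(x,x')\in r\}$, for each jump constraint $r$ of $\mathcal H$.

Suppose that we replace the pieces of the first trajectory in an accepted splitting. The same path still accepts provided that corresponding ends of pieces pass the same state tests, the jets inside each new piece satisfy the constraints of its location, and lasting locations receive pieces of positive duration.

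We begin with Setting III.

**Lemma 1.** *Suppose that $f$ is not tangentially closed. Let $\mathcal H$ be a BHA with lasting locations, and $\omega$ a tail. There are analytic trajectories $\tau,\tau'$ of the same positive duration such that $\tau$ violates $f$, $\tau'$ respects $f$, and if $\mathcal H$ accepts a splitting of $\tau\omega$ then it accepts the splitting of $\tau'\omega$ at the same instants.*

*Proof.* We use a simple observation about an open box $\Omega\subseteq\mathbb R^d$.

$(*)$ A nonzero analytic function $G(\xi,s)$ on $\Omega\times(-\varepsilon,\varepsilon)$ equals $s^kG_1(\xi,s)$, with $G_1(\cdot,0)$ not identically zero. After shrinking $\Omega$ and $\varepsilon$, the factor $G_1$ has no zero, and so $G$ has constant nonzero sign on $\Omega\times(0,\varepsilon)$.

Let $M$ be a Nash manifold on which $f[M,x]$ is never closed. Let $\Phi:\Omega\to M$ be a semialgebraic analytic parametrization of an open subset of $M$. None of the sets
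$$S_\xi=\{w\in\mathbb R^d:\ (\Phi(\xi),D\Phi(\xi)w)\in f\}$$
is closed. By (F1) there are semialgebraic functions $w_0$ and $w$ such that, for $0<s<1$,
$$w_0(\xi)\notin S_\xi,\qquad w(\xi,s)\in S_\xi,\qquad |w(\xi,s)-w_0(\xi)|<s .$$

We first make $w$ analytic at $s=0$. This is Puiseux's theorem with parameters (see [12]), and we recall the argument. By (F2), (F3) and $(*)$, we may assume that $w$ is continuous on $\Omega\times(0,\varepsilon)$. Each coordinate of $w$ is a root of a nonzero squarefree polynomial $Q(\xi,s,\cdot)$. Choose $\xi_0\in\Omega$ so that, for each of these polynomials, the leading coefficient times the discriminant is a power of $s$ times a polynomial that does not vanish at $(\xi_0,0)$.

Take a small complex polydisc around $(\xi_0,0)$ and remove the hyperplane $s=0$. Over this set the roots of $Q$ form a finite covering. The fundamental group is $\mathbb Z$, so replacing $s$ by a suitable power $s^p$ makes all the roots single-valued, with at most a pole along $s=0$. By continuity, our coordinate coincides with one root for real $\xi$ and $s>0$. It stays bounded as $s\to0$ for each real $\xi$, so its polar coefficients vanish.

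Hence, after this substitution and a further shrinking, $w$ is analytic on $\Omega\times(-\varepsilon,\varepsilon)$ and $w(\xi,0)=w_0(\xi)$. The analytic map
$$J(\xi,s)=(\Phi(\xi),D\Phi(\xi)w(\xi,s))$$
takes values in $f$ for $s>0$, and outside $f$ for $s=0$.

Compose with $J$ the polynomials that define the flow constraints of $\mathcal H$ and the state tests, and apply $(*)$ to the nonzero compositions. We may then assume that every flow constraint of $\mathcal H$ has constant truth value on $J(\Omega\times(0,\varepsilon))$, and every state test has constant truth value on $\Phi(\Omega)$.

Fix an initial point in $\Omega$. For small $\delta>0$ we have $\delta^2<\varepsilon$, and the solutions of
$$\dot\xi=w(\xi,(t-\delta)^2),\qquad \dot\xi'=w(\xi',\delta^2)$$
are analytic and remain in $\Omega$ on $[0,2\delta]$. Put $\tau=\Phi\circ\xi$ and $\tau'=\Phi\circ\xi'$. Then $\tau$ violates $f$ at time $\delta$, while $\tau'$ respects $f$.

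In an accepted splitting of $\tau\omega$, every piece of $\tau$ of positive duration has an interior instant other than $\delta$. The constraints of its location therefore hold on all of $J(\Omega\times(0,\varepsilon))$, which contains every jet of $\tau'$. State tests and durations are unchanged, so the same path accepts the corresponding splitting of $\tau'\omega$. ∎

Since the cutting instants are preserved, no test on the durations of the pieces would avoid this obstruction. Checking one-sided derivatives at the ends of the pieces would not avoid it either.

The next two lemmas deal with Settings II and I.

**Lemma 2.** *If a BHA without lasting locations captures $\neg f$ over analytic trajectories, then $f$ is tangentially free.*

*Proof.* Otherwise there is a Nash manifold $M\subseteq\operatorname{Adm}(f)$ with $f[M,x]\ne T_xM$ everywhere. Fix an analytic tail. By (F3) we can shrink $M$ so that all state tests are constant on it.

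Take $x\in M$, a vector $v\in T_xM\setminus f[M,x]$, and an analytic trajectory in $M$ with jet $(x,v)$ at an interior instant. It violates $f$, so some splitting is accepted. Replace each of its pieces by the instantaneous trajectory at $x$. The result is still accepted. But these pieces split an instantaneous trajectory that respects $f$, a contradiction. ∎

**Lemma 3.** *If a BHA without lasting locations captures $\neg f$ over all trajectories, then $f$ is equivalent to $x\in\operatorname{Adm}(f)$.*

*Proof.* By Lemma 2, $f$ is tangentially free. Suppose that some $\tau$ has all its values in $\operatorname{Adm}(f)$ and violates $f$. Fix a tail $\omega$ and an accepted splitting of $\tau\omega$. Let $\mu$ be a piece of $\tau$ of positive duration, and let $D$ be the intersection of the flow constraints of its location. We claim that some analytic trajectory $\nu$ of positive duration has all its jets in $D\cap f$.

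For a Nash manifold $M\subseteq\operatorname{Adm}(f)$, let $I_M$ be the set of instants at which $\dot\mu$ is defined and $\mu$ lies in $M$. By (F2), some $I_M$ is uncountable. Choose such an $M$ of least dimension. All but countably many $t\in I_M$ are accumulation points of $I_M$, and at these instants $\dot\mu(t)\in T_{\mu(t)}M$. By minimality and (F2), the set of $x\in M$ with $D[M,x]\ne\emptyset$ has full dimension.

The set where $f[M,x]\neq T_xM$ has smaller dimension. By (F1) and (F3), a nonempty open subset of $M$ thus carries an analytic vector field with values in $D[M,x]\cap f[M,x]$. An integral curve proves the claim.

Replace $\mu$ by $\nu$, overwriting the two end values of $\nu$ with those of $\mu$. If $\nu$ is not constant, first shorten it so that both changes create a discontinuity. Do this for every piece of positive duration. The new pieces form a splitting of a trajectory $\tau'$, and the same path accepts them.

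All values of $\tau'$ lie in $\operatorname{Adm}(f)$, and its jets inside the pieces lie in $f$. At an interior cut there are two cases. Either $\tau'$ is discontinuous, and has no jet there. Or it is constantly equal on one side to a state $x$ with $(x,0)\in f$, and this is the only possible jet. Hence $\tau'$ respects $f$, a contradiction. ∎

## 5 A construction for the remaining constraints

A cut causes two difficulties. The violation we want to witness may occur only at the cut, and the cut may hide a violation of a constraint that should hold. In Settings II and III we deal with both in three steps:

- *A.* the state space is divided into layers, inside which cuts are harmless;
- *B.* where a trajectory leaves its layer, the hidden derivative is recovered from the preceding piece;
- *C.* these tests are assembled into chains of locations, which are substituted into a Büchi automaton.

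### 5.1 Dividing the state space into layers

**Lemma 4.** *Suppose that (c) holds in Setting II or III. There are polynomials $h_0,\dots,h_m$ with zero sets $\mathbb R^n=Z_0\supset\dots\supset Z_m=\emptyset$ such that each layer $\Sigma_i=Z_i\setminus Z_{i+1}$ is a Nash manifold and, for every $f\in FC$:*

- *in Setting III, $f\cap T\Sigma_i$ is closed in $T\Sigma_i$;*
- *in Setting II, $f$ contains every $(x,v)\in T\Sigma_i$ with $x\in\operatorname{Adm}(f)$.*

*Given any $FC$ with rational coefficients, an algorithm either finds such polynomials or correctly reports that (c) fails.*

*Proof.* Start with $h_0=0$. Suppose that $Z_i$ is nonempty, of dimension $d$, and decompose it into Nash manifolds. Remove the closures of those of smaller dimension, and the closure of $\operatorname{cl}(S)\setminus S$ for each remaining one $S$. What is left is a Nash manifold $M$ of dimension $d$, and $Z_i\setminus M$ has smaller dimension.

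Let $E$ be the set of $x\in M$ such that, for some $f\in FC$:

- in Setting III, $f[M,x]$ is not closed;
- in Setting II, $x\in\operatorname{Adm}(f)$ and $f[M,x]\ne T_xM$.

If $\dim E=d$, then (c) fails by (F3). Otherwise add to $E$ the set $Z_i\setminus M$ and the exceptional points of (F4) for the sets $f\cap TM$. The result still has dimension less than $d$.

By (F2), some polynomial $g$ vanishes on $E$ and has a zero set of dimension less than $d$. Put $h_{i+1}=h_i^2+g^2$. Then $\Sigma_i$ is open in $M$ and avoids $E$, which gives the required property. The dimension decreases at every step, so the process stops.

For rational input, all these sets are defined over the real algebraic numbers. So is a suitable $g$, which can be found by enumeration because the conditions on it are decidable. ∎

### 5.2 Recovering the derivative at a cut

When an analytic trajectory approaches the zero set of a polynomial $h$, the ratio $|h/\dot h|$ measures the remaining time, up to a constant factor. A flow constraint can use this ratio in place of a clock.

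Write $\dot h(x,v)=\nabla h(x)\cdot v$. Given a semialgebraic set $W\subseteq\mathbb R^{2n}$, express it as a Boolean combination of conditions $p>0$. Let $W^h$ be obtained by replacing each of them with
$$p^3\,\dot h^2>h^2 .$$
The following lemma states that $W^h$ spreads the truth value of $W$ from one instant to a neighborhood.

**Lemma 5.** *Let $\tau$ be analytic near $t_0$, and let $h\circ\tau$ vanish at $t_0$ but not identically. For all $t\ne t_0$ close enough to $t_0$,*
$$j\tau(t)\in W^h\iff j\tau(t_0)\in W .$$

*Proof.* Let $k$ be the order of the zero. Along $\tau$, the function $\dot h$ is nonzero on a punctured neighborhood of $t_0$, and $(h/\dot h)^2\sim(t-t_0)^2/k^2$.

If $p(j\tau(t_0))>0$, the inequality $p^3>(h/\dot h)^2$ holds near $t_0$. If $p(j\tau(t_0))<0$, it fails near $t_0$. If $p(j\tau(t_0))=0$, then $p^3=O(|t-t_0|^3)$, and it fails again. The claim follows by taking Boolean combinations. ∎

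### 5.3 From chains to the automaton

A *chain* is a finite path of locations joined by $T$-edges. It *reads* a trajectory if the trajectory can be cut into pieces, one for each location, that meet all the constraints, guards and duration requirements of the chain.

**Lemma 6.** *In Setting II or III, suppose that polynomials as in Lemma 4 are given, and let $P,N\subseteq FC$. There is a finite set of chains such that an analytic trajectory is read by one of them if and only if it respects every $f\in P$ and violates every $g\in N$. In Setting III each chain has at most $2|N|$ edges.*

*Proof.* Fix $i<m$ and write $h=h_{i+1}$. Every location of a chain for layer $i$ carries the constraint $h_i=0$ and the constraints in $P$. A *neutral* location carries no others. A *witness* is responsible for a nonempty set $N'\subseteq N$, and is of one of three kinds.

- An *end witness* carries $x\notin\operatorname{Adm}(g)$ for each $g\in N'$. It also carries the two constraints $\dot x_1=0$ and $\dot x_1=1$, which force its piece to be instantaneous. Its edge is unguarded.
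- A *regular witness* is entered and left under the guard $h\ne0$. In Setting III it is lasting and carries $\bar g$ for each $g\in N'$. In Setting II it carries $x\notin\operatorname{Adm}(g)$ for each $g\in N'$.
- A *singular witness* is entered under the guard $h\ne0$ and left under the guard $h=0$. It carries the constraint $h=0\vee W^h$, where
$$W=\bigcap_{f\in P}f\ \cap\bigcap_{g\in N'}\bar g .$$

A chain alternates neutral locations with regular or singular witnesses, beginning and ending with a neutral location. An end witness may be added at either end. The sets $N'$ of the witnesses must partition $N$.

Time must pass after a singular witness. In Setting III we declare the next neutral location lasting. In Setting II we replace it by two neutral locations, joined under the guard $h\ne0$.

We take all such chains, for all $i<m$. There are finitely many, and in Setting III each witness accounts for at most two edges.

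Suppose that a chain reads $\tau$. Then $\tau$ lies in $Z_i$. Each $f\in P$ is respected at the two ends of $\tau$ and at all instants other than the cuts. Consider a cut at an interior instant $t$. Its edge does not belong to an end witness, so there are two cases.

- The guard is $h\ne0$. Near $t$ the trajectory lies in $\Sigma_i$, so its jets lie in $T\Sigma_i$. In Setting III, $j\tau(t)$ is a limit of jets in $f$, and belongs to $f$ by closedness. In Setting II, $\tau(t)\in\operatorname{Adm}(f)$ because it is the end of a piece, and again $j\tau(t)\in f$.
- The guard is $h=0$. The preceding piece belongs to a singular witness and starts where $h\ne0$. So it has positive duration, and $h\circ\tau$ is not identically zero. The jets just before $t$ lie in $W^h$, and Lemma 5 gives $j\tau(t)\in W\subseteq f$.

Thus $\tau$ respects $P$. End witnesses and regular witnesses directly exhibit violations of their constraints. A singular witness is left at an interior instant, where the jet lies in $W\subseteq\bar g$ for each $g\in N'$. Hence $\tau$ violates every $g\in N$.

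Conversely, let $\tau$ respect $P$ and violate every $g\in N$. Take the largest $i$ such that $\tau$ lies in $Z_i$. By analyticity, $h\circ\tau$ has finitely many zeros. For each $g\in N$ choose an instant $t_g$ of violation.

- If $t_g$ is an end of the domain, we use an end witness.
- If $t_g$ is interior and $h(\tau(t_g))\ne0$, we use a regular witness. In Setting II we have $\tau(t_g)\notin\operatorname{Adm}(g)$, and take the piece $[t_g,t_g]$. In Setting III the violation persists on an open interval, because $\bar g\cap T\Sigma_i$ is open in $T\Sigma_i$. We take a closed subinterval of positive length, avoiding the zeros of $h\circ\tau$ and the intervals chosen for other constraints.
- If $t_g$ is an interior zero of $h\circ\tau$, we use a singular witness on $[t_g-\eta,t_g]$.

Constraints assigned to the same piece share a witness. For small $\eta$ the chosen intervals are pairwise disjoint, and by Lemma 5 the singular witnesses have their constraints and guards satisfied. Every piece of $\tau$ respects $P$, so the neutral locations can read the remaining pieces. The extra cut of Setting II can be placed at any nonzero point of $h\circ\tau$ in the neutral piece concerned. ∎

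*Proof of Theorem 1.* By Lemmas 1–3, (b) implies (c). Assume (c). In Settings II and III, Lemma 6 provides chains for every pair $(P,N)$.

In Setting I, an equivalent constraint without derivatives must be $x\in\operatorname{Adm}(f)$, as instantaneous trajectories show. Replace each $f$ by this constraint. For every ordering of $N$, take the chain that has a location carrying $\bar g$ for each $g\in N$, with additional locations before, between and after them, and let all its locations carry $P$. These chains read exactly the trajectories that respect $P$ and violate every $g\in N$.

Put $\varphi$ in negation normal form, and let $FC^-$ be the set of constraints that occur negated. Call the set of constraints that a trajectory respects its *type*. The truth of $\varphi$ is an LTL property of the sequence of types and actions. By [14] it is recognized by a Büchi automaton, whose states we may label by sets $S\subseteq FC$ and whose edges we may label by actions.

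Replace each state labeled $S$ by copies of all the chains for $(S,FC^-\setminus S)$. For each edge, join the last locations of the chains of its source to the first locations of the chains of its target, with the same action and a trivial jump constraint. First locations inherit the initial or final status of their state.

If $\alpha$ satisfies $\varphi$, its sequence of types and actions has an accepting run, and the chains give an accepted splitting. Conversely, an accepted splitting gives an accepted sequence of sets $S_i$, where $S_i$ is contained in the type of $\tau_i$ and agrees with it on $FC^-$. The other constraints occur only positively, so $\alpha$ satisfies $\varphi$. This proves (a), and the construction is effective.

It remains to decide (c). In Settings II and III we run the algorithm of Lemma 4. If it finds the polynomials, the construction proves (a), and hence (c).

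In Setting I we must decide whether $f$ contains all jets of trajectories with values in $\operatorname{Adm}(f)$. These jets are exactly the pairs $(x,v)$ such that $x\in\operatorname{Adm}(f)$ and
$$\operatorname{dist}(x+tv,\operatorname{Adm}(f))=o(|t|)\quad\text{as }t\to0 .$$
Necessity is clear. For sufficiency, use (F1) to choose, for $t\neq0$, a point of $\operatorname{Adm}(f)$ whose distance from $x+tv$ exceeds the infimum by at most $t^2$. With value $x$ at $t=0$, this curve is semialgebraic, hence almost everywhere differentiable, and has jet $(x,v)$ at 0. The condition is therefore a first-order sentence over the reals, and is decidable. ∎

## 6 The number of cuts

The proof in [6] cuts a trajectory twice for each violated constraint. Our construction achieves the same number in Setting III, and the following theorem shows that it cannot be lowered.

**Theorem 2.** *In Setting III, a formula in negation normal form over tangentially closed constraints, $k$ of which occur negated, is captured with at most $2k$ cuts per trajectory. Every automaton that captures*
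$$\varphi_k=\bigwedge_{j=1}^k\neg(\dot x_j\le0),\qquad X=\{x_1,\dots,x_k\},$$
*needs at least $2k$ cuts on the first trajectory of some trace satisfying $\varphi_k$.*

*Proof.* The upper bound follows from Lemma 6. For the lower bound, fix an automaton capturing $\varphi_k$ and an analytic tail. Consider the irreducible factors of the polynomials in $(x,v)$ that define its flow constraints and state tests. Let $R$ be the product of those not proportional to any $v_j$, taking one from each proportionality class. Then $R$ is squarefree. The signs of its factors determine the state tests, and together with the signs of the $v_j$ they determine the flow constraints.

For $b\in(0,\infty)^k$ and $0\le s\le k+1$, let $\Gamma(s)\in\mathbb R^k$ have coordinates $-b_j(s-j)^2$. We claim that, for almost all $(x_0,b)$, the function $\rho(s)=R(x_0,\Gamma(s))$ is nonzero at the integers and has only simple zeros.

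For an integer $s$, the points $(x_0,\Gamma(s))$ fill an open subset of $\mathbb R^{2k}$ or of a hyperplane $v_j=0$, and $R$ does not vanish identically there. For any other $s$, the map $(x_0,b)\mapsto(x_0,\Gamma(s))$ is a local diffeomorphism. The set $\{R=0,\nabla R=0\}$ has codimension at least two, because $R$ is squarefree. By the parametric transversality theorem [9], almost all our curves avoid this set and meet the rest of $\{R=0\}$ transversally. This proves the claim.

Fix such $(x_0,b)$. Choose disjoint closed intervals $J_j\subset(0,k+1)$ centered at $j=1,\dots,k$, on which $\rho$ has no zero. For $\delta>0$ and $u\in\mathbb R^k$, define
$$\tau_u(t)=x_0+\int_0^t\big(\Gamma(t'/\delta)+u\big)\,dt',\qquad 0\le t\le(k+1)\delta .$$
From now on we measure time by $s=t/\delta$. As $\delta$ and $u$ tend to zero, the jet of $\tau_u$ tends to $(x_0,\Gamma(s))$ in the $C^1$ norm. For small values, the factors of $R$ therefore go through the same sequence of signs as on the limit curve, and have no zero on any $J_j$.

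Take $u=(e,\dots,e)$ with $e>0$ small. The $j$-th velocity is nonnegative exactly on a closed interval $K_j$ in the interior of $J_j$, and the trace satisfies $\varphi_k$. Suppose that it is accepted with fewer than $2k$ cuts of $\tau_u$. Then some $K_j$ contains at most one cut.

Let $u'$ be $u$ with its $j$-th coordinate replaced by $-e$. There is an increasing homeomorphism of $[0,k+1]$, equal to the identity on every $J_i$, that matches the signs of the factors of $R$ along $\tau_u$ and $\tau_{u'}$. Use it to transfer the cuts to $\tau_{u'}$. All relevant signs are preserved, except that $v_j$ becomes negative on $K_j$.

A piece of $\tau_u$ whose interior meets $K_j$ cannot have both ends in $K_j$. Its interior therefore meets $J_j\setminus K_j$, where $\tau_u$ has exactly the signs that $\tau_{u'}$ has on $K_j$. So its location also reads the new piece, and the new splitting is accepted. But $\tau_{u'}$ respects $\dot x_j\le0$, a contradiction. ∎

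## 7 The classification at work

The thermostat properties verified in [6] use only the constraints $x\ge21$ and $x\ge18$, so they are not affected by the problem with derivatives. For linear constraints in general, Theorem 1 takes a simple form.

**Corollary 1.** *Let $f$ be the constraint $a\cdot x+b\cdot\dot x\bowtie c$. In Settings I and II, $\neg f$ can be captured if and only if $b=0$. In Setting III, it can be captured if and only if $b=0$ or $\bowtie$ is one of $\le,=,\ge$.*

*Proof.* If $b=0$, all three conditions hold. If $b\ne0$, then $\operatorname{Adm}(f)=\mathbb R^n$ and $f[\mathbb R^n,x]$ is always a proper subset of $\mathbb R^n$, so Lemma 2 excludes Settings I and II. This subset is not closed for $<$, $>$ and $\neq$. For the other relations every $f[M,x]$ is closed. ∎

Nonlinear constraints separate the three settings, and show that strictness is not the deciding feature. The table records when $\neg f$ can be captured.

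| Constraint $f$ | I | II | III |
|---|---|---|---|
| $x>0$ | yes | yes | yes |
| $x^2+(\dot x-1)^2>0$ | no | yes | yes |
| $x^2+\dot x^2>0$ | no | no | yes |
| $y^2+(\dot x-1)^2>0$ | no | no | no |

In the second and third rows the state space is the line, and the layers are $\{x\ne0\}$ and $\{0\}$. The forbidden velocity is tangent to $\{0\}$ only in the third. In the last row the state space is the plane, and along the line $y=0$ the allowed velocities are those with $\dot x\ne1$, which do not form a closed set.

The third row also illustrates Lemma 5. Taking $h=x$ and $p=\pm\dot x$, we find that a nonconstant analytic trajectory reaches the origin with zero velocity exactly when
$$|\dot x|^5\le x^2$$
holds just before its arrival. This single flow constraint works for every order of contact.

Theorem 1 concerns all the formulas over a set of constraints. A particular formula may be captured even if some of its constraints fail the condition, but there is no algorithm to recognize this.

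**Theorem 3.** *In Settings II and III it is undecidable whether a given HyLTL formula with rational semialgebraic constraints can be captured.*

*Proof.* It is undecidable whether an integer polynomial $p(a_1,\dots,a_m)$ has an integer root [11]. In the spirit of [13], we obtain integers from rotations. Take variables $y,z$ and $a_j,c_j,s_j$ for $0\le j\le m$. Let $\chi$ be the conjunction of the constraints
$$\dot z=1,\quad \dot a_j=0,\quad \dot c_j=-a_js_j,\quad \dot s_j=a_jc_j,\quad a_0=1,\quad p(a_1,\dots,a_m)=0$$
with $\neg\bar g_1$ and $\neg\bar g_2$. Here $g_1$ and $g_2$ both say that $(c_j,s_j)=(1,0)$ for all $j$. In addition, $g_1$ says that $z=0$, and $g_2$ says that $6<z<7$.

An analytic trajectory satisfying $\chi$ visits $g_1$ and $g_2$ at instants whose difference $\Delta$ lies in $(6,7)$, and $a_j\Delta\in2\pi\mathbb Z$ for all $j$. The case $j=0$ gives $\Delta=2\pi$, so every $a_j$ is an integer. Conversely, an integer root of $p$ gives such a trajectory.

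Consider $\varphi=\neg(\dot y>0)\wedge\mathbf X\chi$. If $p$ has no integer root, an automaton that accepts nothing captures $\varphi$. Otherwise, choose an analytic tail whose first trajectory satisfies $\chi$. Lemma 1, applied to $\dot y>0$ and this tail, shows that no automaton captures $\varphi$. ∎

## 8 Conclusion

We have determined, for semialgebraic constraints and automata without auxiliary variables, when the negated flow constraints of HyLTL can be handled by splitting. With the original trajectories and automata, the method of [6] works for constraints without derivatives, and no construction covers more up to equivalence. With analytic trajectories the exact condition is tangential freeness, and with lasting locations it becomes tangential closedness. In the last case two cuts per negated constraint are optimal.

Some questions remain open. We have not studied the complexity of the decision procedures, or the size of the resulting automata. Lemma 5 relies on zeros having finite order, and we do not know the exact condition for trajectories that are only continuously or infinitely differentiable.
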